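# BOUNDED UTILITY LOSS WITH BOUNDED BACKLOG IN QUEUE-AWARE BANDIT SCHEDULING FOR SPECULATIVE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cloud–edge speculative decoding, $N$ edge nodes send draft blocks to a verifier with $K$ channels, which must choose whom to serve while still learning each node's yield. The existing guarantee, proved for the SDPS scheduler, trades utility against backlog: after tuning, the bounds on both the cumulative statewise utility gap and the backlog grow roughly like $\sqrt H$ over $H$ rounds. We show that neither quantity needs to grow. In the same model and against the same reference rule, Tilted Age-aware Pipeline Scheduling (TAPS) has cumulative gap $O(\sum_n\Delta_n^{-1}\log(e+d))$ at every horizon, where $\Delta_n$ are the yield separations and $d$ is the head-of-line deadline in rounds. Its worst-case gap is $O(\sqrt{NKH\log(eN/K)})$. Neither bound depends on the control parameter or on a load assumption, so backlog can be kept bounded at no cost in the gap. A lower bound matches both rates up to constants, whereas SDPS itself can have a linear gap. For memoryless drafting, we also bound policy regret against the best executable scheduler that meets all deadlines.

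## 1 INTRODUCTION

Speculative decoding lets a small model draft tokens that a large model then checks in one pass (Leviathan et al., 2023; Chen et al., 2023). When many edge drafters share one verifier, their blocks queue for service. The order of admission then affects output, backlog, and latency together.

Anonymous (2027) models this as a queue-aware semi-bandit and proposes SDPS. That scheduler serves latency-critical blocks first and ranks the others by queue length, waiting time, and $V$ times an optimistic yield estimate. Its main theorem assumes a drift certificate along the trajectory. It bounds the cumulative utility gap to a true-mean reference by $O(H/V+\sqrt{NKH\log H})$, and the average backlog by $O(1+V)$. The first bound is sublinear only if the second diverges.

We ask whether this trade-off is real. How small can the utility gap be when $V$ is held fixed?

There are three obstacles. First, *the reference is discontinuous*: near a tie in score, a tiny estimation error can exchange two nodes with very different yields. Second, *the usual confidence bonus grows with time*, even though deadlines already force every waiting node to be sampled. Third, *arrivals are endogenous*, so ready sets and sample counts can be correlated with estimation errors.

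TAPS changes the SDPS score in two places. It weights yield by $(1+\theta)V$, which resolves near-ties toward the more productive node. It also replaces $\log t$ in the bonus by the logarithm of the head's age. Our contributions are as follows:

- **Bounded gap with bounded backlog.** We remove the $H/V$ term and the drift certificate from the utility bound, and make the cumulative gap bounded in $H$ (Theorem 1). The backlog bound loses its learning terms.
- **Matching lower bounds.** The $H/V$ term is real for SDPS (Proposition 3). Our rates, including their dependence on the deadline, are optimal up to constants among critical-first schedulers (Theorem 2).
- **A checkable load condition.** We derive the certificate, now needed only for backlog, from a condition on arrival rates (Proposition 1).
- **Policy regret.** For memoryless drafting in open or closed loop, a variant of TAPS misses no deadline and competes with schedulers that evolve their own queues (Theorem 3). Anonymous (2027, Appendix D.3) leaves such a comparison open.

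| Scheduler | Cumulative gap | Average backlog | Gap bound uses certificate |
|---|---|---|---|
| SDPS, fixed $V$ | $O(H/V+\sqrt{H\log H})$ | $O(1)$ | yes |
| SDPS, $V=\sqrt H$ | $O(\sqrt{H\log H})$ | $O(\sqrt H)$ | yes, uniformly in $V$ |
| TAPS, fixed $V$ | $O(1)$ per instance, $O(\sqrt H)$ worst case | $O(1)$ | no |

Table 1: Dependence of the guarantees on the horizon.

## 2 RELATED WORK

**Speculative decoding with a shared verifier.** SLED (Li et al., 2025) and GoodSpeed (Tran et al., 2026) study edge drafters that share one target model. The closest work is Anonymous (2027). We take from it the model, the critical-first rule, the statewise reference, both assumptions, and the windowed drift argument for backlog.

**Learning with queue-based scores.** Adding a UCB index (Auer et al., 2002) to queue weights and applying drift-plus-penalty (Neely, 2010) is an established method. Li et al. (2019) use virtual queues, Wu & Li (2025) add the time since the last reward, and Steiger & Li (2026) use an age-based weight. Their benchmarks differ from ours, but each bound also contains terms of the form $H/V$ and $\sqrt{H\log H}$. In those policies, age serves as a scheduling weight. In TAPS it also sets the confidence level.

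**Availability constraints and free observations.** For sleeping semi-bandits, which extend the model of Kleinberg et al. (2010), UCB has regret $O(\sqrt{NKH\log H})$; see Huang et al. (2026) for a recent account. Such results control the objective being maximized, here the whole score, and do not control its yield component. Blocking bandits (Basu et al., 2019; Atsidakou et al., 2021) treat action-dependent availability through constant-factor approximations.

Degenne et al. (2018) discovered that free observations at frequency $\varepsilon$ give bounded regret of order $\sum_n\Delta_n^{-1}\log(1/\varepsilon)$. Deadline-forced service has the same effect here. Their upper bounds concern single plays with fixed availability and carry additional $\log(1/\Delta_n)$ and iterated-logarithm terms, which ours avoids. Shrinking the logarithm in the bonus is also an established idea (Audibert & Bubeck, 2009; Lattimore, 2016), though those indices use sample counts rather than ages.

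## 3 SYSTEM MODEL AND PROBLEM FORMULATION

**Queues and Dispatch Rounds.** There are $N$ FIFO queues and $K\le N$ channels. Round $t$ begins at time $T_t$ with queue lengths $Q_n(t)$ and ready set $\mathcal A_t=\{n:Q_n(t)>0\}$. Each ready node exposes one head, which stays exposed until admitted. The scheduler admits $S(t)\subseteq\mathcal A_t$, with indicators $S_n(t)$, and

$$Q_n(t+1)=Q_n(t)-S_n(t)+A_n(t),\qquad 0\le A_n(t)\le A_{\max}.\tag{1}$$

Uploads $A_n(t)$ may depend arbitrarily on the past. A dispatch cycle lasts between $T_{\min}>0$ and $T^{\max}_{\rm cyc}<D_{\rm ref}/2$, where $D_{\rm ref}$ is the latency target. The next round begins as soon as the verifier is free and work is present. Initial heads are exposed at $T_1$.

**Critical Heads and Ages.** Let $D_n(t)$ be the time for which node $n$'s head has been exposed. The head is *critical* if $D_n(t)\ge D_{\rm crit}=D_{\rm ref}-2T^{\max}_{\rm cyc}$. The *forced set* $\mathcal M_t$ consists of the $K$ earliest-exposed critical heads, or all of them if there are fewer. All ties go to the smaller index. A causal scheduler is *admissible* if

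$$\mathcal M_t\subseteq S(t)\subseteq\mathcal A_t,\qquad |S(t)|=\min\{K,|\mathcal A_t|\}.$$

We call the slots outside $\mathcal M_t$ *free*.

The *age* $a_n(t)\ge1$ is the number of rounds, including $t$, in which the current head has been exposed. Thus $(a_n(t)-1)T_{\min}\le D_n(t)\le a_n(t)T^{\max}_{\rm cyc}$. Every admissible scheduler satisfies

$$a_n(t)\le d:=\lceil D_{\rm crit}/T_{\min}\rceil+\lceil N/K\rceil.\tag{2}$$

Indeed, a head is critical by age $\lceil D_{\rm crit}/T_{\min}\rceil+1$. At most $N-1$ heads precede it, later heads cannot overtake it, and each round that skips it removes $K$ predecessors.

**Rewards.** An admitted block of $L$ draft tokens returns a normalized yield $X_n(t)\in[1/(L+1),1]$ with unknown mean $\mu_n$. Only admitted nodes give feedback. For a vector $y$ and a set $S$, we write $y(S)=\sum_{n\in S}y_n$.

## 4 TAPS ALGORITHM

**Overview and design rationale.** Suppose the reference prefers node $i$ to node $j$, and $\mu_i>\mu_j$. Raising the yield weight from $V$ to $(1+\theta)V$ gives $i$ a margin of at least $\theta V(\mu_i-\mu_j)$. A costly exchange then requires an estimation error proportional to its cost. Separately, an underestimate does harm only while its node waits, so its bonus need only grow during that wait.

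**Age-Based Yield Estimation.** Let $H_n(t)$ count the admissions of node $n$ before round $t$, and let $\widehat\mu_n(t)$ be their average yield. Set $w_n(t)=1$ if $H_n(t)=0$, and otherwise

$$w_n(t)=\min\Big\{1,\ \widehat\mu_n(t)+\sqrt{2\log a_n(t)/H_n(t)}\Big\}.\tag{3}$$

**Tilted Critical-First Admission.** Let $b_n(t)=cQ_n(t)+\alpha_WD_n(t)/D_{\rm ref}$, with $c>0$ and $\alpha_W\ge0$, be the queue and waiting part of the SDPS score. For a tilt $\theta\in(0,1]$, TAPS uses the score

$$b_n(t)+(1+\theta)V\,w_n(t).\tag{4}$$

> **Algorithm 1: TAPS.** In each round $t$:
> 1. Observe the ready heads and form $\mathcal M_t$.
> 2. Compute (3) and (4) for the other ready nodes.
> 3. Admit $\mathcal M_t$, and fill the free slots in decreasing order of (4).
> 4. Observe the yields, and update counts, averages, and ages.

TAPS does not use the horizon, and a decision takes $O(|\mathcal A_t|\log(K+1))$ time. The pathwise latency guarantees of SDPS use only admissibility, so they hold for TAPS as well.

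## 5 THEORETICAL ANALYSIS

**Statewise Reference and Analytical Conditions.** In the state reached by the scheduler under study, the reference $S_V^\star(t)$ takes $\mathcal M_t$ and fills the free slots in decreasing order of $b_n(t)+V\mu_n$. Define

$$\mathrm{Reg}_H(V)=\sum_{t=1}^H\mathbb E\big[\mu(S_V^\star(t))-\mu(S(t))\big].\tag{5}$$

Let $\mathrm{Reg}^+_H(V)\ge\mathrm{Reg}_H(V)$ be the same sum with positive parts inside the expectations, so that gains cannot cancel losses. Let $\mathcal F_t$ contain the history and the decision of round $t$, but not that round's rewards or uploads.

**Assumption 1 (Unbiased rewards).** *On the event $\{n\in S(t)\}$, $\mathbb E[X_n(t)\mid\mathcal F_t]=\mu_n$.*

**Assumption 2 (Drift certificate).** *There are $W\ge1$, $\epsilon>0$, and $B_{\rm win}<\infty$ such that, for all $t$,*

$$\mathbb E\Big[\sum_nQ_n(t)\sum_{s=t}^{t+W-1}\big(A_n(s)-S^\star_{n,V}(s)\big)\,\Big|\,\mathcal F_t\Big]\le B_{\rm win}-W\epsilon\sum_nQ_n(t).$$

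Under Assumption 1, (5) is exactly the cumulative statewise gap of Anonymous (2027).

**Throughput Utility and Backlog Bounds.** We keep that paper's constants:

$$B_0=\tfrac N2(A_{\max}^2+1),\quad B_W=NW^2(A_{\max}+1)^2,\quad B=c\Big(B_0+\frac{B_{\rm win}+B_W}W\Big)+\alpha_WK.$$

Put $\mathcal L(t)=\frac c2\sum_nQ_n(t)^2$, $\kappa=1+1/\theta$, and $\rho=(1+\theta)L/(L+1)$. Let $\Delta_n=\min\{|\mu_n-\mu_m|:\mu_m\ne\mu_n\}$. If all means coincide, the gap is zero.

**Theorem 1 (Bounded gap and bounded backlog).** *Under Assumption 1, for every $V>0$ and every $H$, TAPS satisfies both*

$$\mathrm{Reg}^+_H(V)\le100\kappa^2\sum_{n=1}^N\frac{\log\big(e+\min\{d,H\Delta_n^2\}\big)}{\Delta_n}\tag{6}$$

*and*

$$\mathrm{Reg}^+_H(V)\le9\kappa\sqrt{NKH\log(eN/K)}.\tag{7}$$

*If Assumption 2 also holds and $W$ divides $H$, then*

$$\frac1H\sum_{t=1}^H\sum_n\mathbb E[Q_n(t)]\le\frac{B+\rho VK}{c\epsilon}+NWA_{\max}+\frac{\mathcal L(1)}{c\epsilon H}.\tag{8}$$

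At fixed $V$ and $\theta$, both (6) and (8) are bounded uniformly in $H$. The choice $\theta=1$ gives $\kappa=2$ and $\rho<2$. The choice $\theta=1/L$ gives $\rho=1$, and (8) is then the SDPS backlog bound with its two learning terms deleted.

Assumption 2 refers to the scheduler's own trajectory. The next condition implies it for every admissible scheduler.

**Proposition 1 (Load condition).** *Let $\tau_0=\lceil D_{\rm crit}/T^{\max}_{\rm cyc}\rceil$ and $\phi=\frac NK(\frac1{\tau_0}+\frac1W)<1$. Suppose that some $x\in[0,1]^N$ with $\sum_nx_n\le K$ satisfies*

$$\mathbb E\Big[\sum_{s=t}^{t+W-1}A_n(s)\,\Big|\,\mathcal F_t\Big]\le W\big((1-\phi)x_n-\epsilon\big)\quad\text{for all }n,t.$$

*Then Assumption 2 holds with $B_{\rm win}=WK\big((\alpha_W+V)/c+W(A_{\max}+1)\big)$.*

One may prefer the scheduler and the reference to use exactly the same yield weight. Randomizing that weight also removes the linear term.

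**Proposition 2 (Equal weights).** *Set $\theta=0$. In each round, let TAPS and the reference both use a weight $V_t$ drawn uniformly from $[0,2V]$, independently of the current state and the past. Under Assumption 1, the gap (5) is at most $9\sqrt{NKH\log(eN/K)}$.*

**Lower Bounds.** SDPS is the rule with $\theta=0$, fixed $V$, and bonus $\sqrt{\beta\log(t+1)/(2H_n(t))}$, where $\beta>3$. No sharper analysis of it could give Theorem 1.

**Proposition 3 (Linear gap of SDPS).** *For every $V\ge2c$, there is a two-node instance satisfying Assumptions 1 and 2 on which SDPS has $\mathrm{Reg}_H(V)\ge(c/V)(H/3-1)$ for all $H$.*

**Theorem 2 (Optimality).** *Let $N\ge2K$, $H\ge4N/K$, and $0<\Delta\le1/20$. Let all cycles have length $T_{\min}=1$, let $D_{\rm crit}=\tau\ge10N/K$ be an integer, and suppose $V\Delta\ge\alpha_WD_{\rm crit}/D_{\rm ref}$. For every admissible scheduler, possibly randomized, there is an instance satisfying Assumptions 1 and 2, with all $\Delta_n=\Delta$, on which*

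$$\mathrm{Reg}_H(V)\ge c_0\min\Big\{KH\Delta,\ \frac N\Delta\log\big(e+\min\{\tau,H\Delta^2\}\big)\Big\}.\tag{9}$$

*Here $c_0>0$ is absolute. If $H\ge4(N/K)\log(eN/K)$ and $\Delta=\frac1{20}\sqrt{N\log(eN/K)/(KH)}$, the right side is at least $\frac{c_0}{20}\sqrt{NKH\log(eN/K)}$.*

In these instances $\tau\le d\le2\tau$, and every scheduler has gap at most $2KH\Delta$. So TAPS with $\theta=1$ matches (9) up to an absolute constant throughout this range. The condition on $V$ lets the reference distinguish yields that differ by $\Delta$. It holds whenever $V\ge\alpha_W/\Delta$, and we make no optimality claim when it fails.

## 6 POLICY REGRET UNDER ENDOGENOUS ARRIVALS

**Drafting Model.** To compare executable schedulers, we must specify how uploads respond to service. Let rounds have unit length and continue while the verifier is idle. Queues start empty, and each node hosts $J\in\{1,2,\dots,\infty\}$ requests. A node that has a request available for drafting completes a block with unknown probability $\lambda_n$:

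$$Q_n(t+1)=\min\{J,\ Q_n(t)-S_n(t)+G_n(t)\},\tag{10}$$

where $G_n(t)\in\{0,1\}$ and $\mathbb E[G_n(t)\mid\mathcal F_t]=\lambda_n$. Finite $J$ is the closed loop, and $J=\infty$ gives open arrivals. Overload is allowed.

In this section $d$ is a prescribed integer deadline. A causal scheduler is *feasible* if it admits at most $K$ ready nodes per round and no age ever exceeds $d$. Let $\mathrm{OPT}_H$ be the supremum of expected total yield over feasible schedulers that know $\mu$ and $\lambda$. Each such scheduler evolves its own queues by (10).

**Calendar-TAPS.** Suppose $d\ge N$, and fix an integer $1\le\Gamma\le J$. Maintain truncated queues

$$q_n(1)=0,\qquad q_n(t+1)=\min\{\Gamma,\ [q_n(t)-S_n(t)]^++A_n(t)\}.\tag{11}$$

Node $n$ *owns* the rounds $t\equiv n\pmod d$. In each round, admit the owner if there is one and it is ready. Fill the other slots with ready nodes in decreasing order of $q_n(t)/\Gamma+w_n(t)$.

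**Theorem 3 (Policy regret with no violations).** *Suppose Assumption 1 holds, $d\ge N$, and $\lambda_n\ge1/d$ for all $n$. Then Calendar-TAPS is feasible, and*

$$\mathrm{OPT}_H-\mathbb E\sum_{t=1}^H\sum_{n\in S(t)}X_n(t)\le9\sqrt{NKH\log(eN/K)}+N\Big(\Gamma+\frac{2H}\Gamma+2\Big).\tag{12}$$

Taking $\Gamma=\min\{J,\lceil\sqrt H\rceil\}$ gives regret $O(N\sqrt H+NH/J)$. With open arrivals this is $O(N\sqrt H)$. In closed loop, the long-run loss per round is $O(N/J)$.

## 7 CONCLUSION

The utility–backlog trade-off in statewise shared-verifier scheduling can be eliminated. A tilted score and an age-based bonus keep both quantities bounded, with optimal dependence of the gap on the horizon, the yield separation, and the deadline. All results assume stationary mean yields, and we report no experiments. The policy-regret result is narrower than Theorem 1: it needs memoryless drafting, $d\ge N$, and $\lambda_n\ge1/d$, and we do not claim that its rate is optimal.

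# APPENDIX

## A DETAILED PROOF OF THE GAP BOUNDS IN THEOREM 1

### A.1 Setting and Notation

Define the overestimate, the underestimate, and the total error of a round by

$$o_n(t)=[w_n(t)-\mu_n]^+,\quad u_n(t)=[\mu_n-w_n(t)]^+,\quad\mathcal E_t=\sum_{n\in S(t)}o_n(t)+\sum_{n\in\mathcal A_t}u_n(t).$$

Set $u_n(t)=0$ for $n\notin\mathcal A_t$. Let $m_n=H_n(H+1)$, so that $m_n\le H$ and $\sum_nm_n\le KH$. Two facts follow from the definition of age.

- **(F1)** Over the rounds in which $n$ is ready, the pair $(H_n(t),a_n(t))$ never repeats.
- **(F2)** The ages at which $n$ is admitted during the first $H$ rounds sum to at most $H$.

**Roadmap.** Step 1 reduces the gap to estimation errors. Steps 2 and 3 control the noise and the bonuses. Step 4 proves (7), and Step 5 proves (6).

### A.2 Step 1: The Exchange Inequality

Fix a round. Match $S_V^\star(t)\setminus S(t)$ bijectively to $S(t)\setminus S_V^\star(t)$. For a matched pair $(i,j)$, put $\delta=\mu_i-\mu_j$. Neither node is forced, so the two rankings give

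$$V\delta\ \ge\ b_j-b_i\ \ge\ (1+\theta)V(w_i-w_j)\ \ge\ (1+\theta)V(\delta-u_i-o_j).\tag{A.1}$$

Combining two optimality inequalities in this way is the standard monotonicity argument of mechanism design (Myerson, 1981). Rearranging, and then summing over pairs, gives

$$\delta\le\kappa(u_i+o_j),\qquad\big[\mu(S_V^\star(t))-\mu(S(t))\big]^+\le\kappa\,\mathcal E_t.\tag{A.2}$$

### A.3 Step 2: Concentration at a Fixed Sample Count

For $s\ge1$, let

$$\xi_{n,s}=\sum_{t\le H}\mathbf 1\{n\in S(t),\,H_n(t)<s\}(X_n(t)-\mu_n),\qquad z^\pm_{n,s}=[\pm\xi_{n,s}]^+/\sqrt s.$$

The indicators are $\mathcal F_t$-measurable, and at most $s$ of them equal one. Assumption 1 and the conditional form of Hoeffding's lemma give $\mathbb Ee^{\gamma\xi_{n,s}}\le e^{\gamma^2s/8}$ for all real $\gamma$. Hence $\Pr[z^\pm_{n,s}>x]\le e^{-2x^2}$ for $x\ge0$.

Each $z^\pm_{n,s}$ is therefore stochastically dominated by a variable $\zeta\ge0$ whose square is exponential with rate 2. Direct integration gives

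$$\mathbb E\zeta^2=\tfrac12,\qquad\mathbb E[\zeta^2e^{\zeta^2/2}]=\tfrac89,\qquad\mathbb E[\zeta^2e^{\zeta^2}]=2.\tag{A.3}$$

If $n$ is ready and $H_n(t)=s\ge1$, then $\widehat\mu_n(t)-\mu_n=\xi_{n,s}/s$. Thus

$$o_n(t)\le v_n(t)+r_n(t),\qquad v_n(t):=\frac{z^+_{n,s}}{\sqrt s},\quad r_n(t):=\sqrt{\frac{2\log a_n(t)}s}.\tag{A.4}$$

Also $u_n(t)=[z^-_{n,s}-\sqrt{2\log a_n(t)}]^+/\sqrt s$. This vanishes unless $a_n(t)<e^{(z^-_{n,s})^2/2}$, so (F1) gives

$$\sum_{t\le H:\,H_n(t)=s}u_n(t)\le\frac{z^-_{n,s}\,e^{(z^-_{n,s})^2/2}}{\sqrt s}.\tag{A.5}$$

When $H_n(t)=0$, we have $u_n(t)=0$ and $o_n(t)\le1$.

### A.4 Step 3: Summing Age-Based Bonuses

**Lemma 1.** *If $a_1,\dots,a_m\ge1$ and $\sum_sa_s\le H$, then $\sum_{s=1}^m\sqrt{2\log a_s/s}\le\sqrt{8m\log(eH/m)}$.*

*Proof.* Let $Z=\sum_{s\le m}s^{-1/2}\in[\sqrt m,2\sqrt m]$. Jensen's inequality with weights $s^{-1/2}/Z$ gives

$$\sum_ss^{-1/2}\log\big(a_s\sqrt{s/m}\big)\le Z\log\frac H{Z\sqrt m}\le2\sqrt m\log\frac Hm.$$

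Moreover,

$$\sum_ss^{-1/2}\log\sqrt{m/s}\le\tfrac12\int_0^mx^{-1/2}\log(m/x)\,dx=2\sqrt m.$$

Adding these gives $\sum_ss^{-1/2}\log a_s\le2\sqrt m\log(eH/m)$. By Cauchy–Schwarz, the square of the sum in the lemma is at most $2Z$ times this bound. □

### A.5 Step 4: The Worst-Case Bound

**Lemma 2.** *Under Assumption 1, any causal scheduler that admits at most $K$ ready nodes per round satisfies $\mathbb E\sum_{t\le H}\mathcal E_t\le9\sqrt{NKH\log(eN/K)}$, with $w$ defined by (3).*

*Proof.* Suppose nonnegative variables $Y_{n,s}$ are each stochastically dominated by $Y$. For every $\eta>0$, on every path,

$$\sum_n\sum_{s\le m_n}\frac{Y_{n,s}}{\sqrt s}\le\eta KH+\sum_n\sum_{s\ge1}\Big[\frac{Y_{n,s}}{\sqrt s}-\eta\Big]^+.$$

The last sum has expectation at most $N\,\mathbb E\int_0^\infty[Y/\sqrt x-\eta]^+dx=N\,\mathbb EY^2/\eta$. Optimizing $\eta$ bounds the expectation of the left side by $2\sqrt{NKH\,\mathbb EY^2}$. This uses no independence between $m_n$ and $Y_{n,s}$.

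We now bound the four contributions to $\mathbb E\sum_t\mathcal E_t$.

- First admissions contribute at most $\min\{N,KH\}\le\sqrt{NKH}$.
- The terms $v_n(t)$ contribute at most $\sqrt{2NKH}$, by taking $Y=\zeta$.
- The terms $u_n(t)$ contribute at most $\sqrt{8NKH}$, by (A.5) with $Y=\zeta e^{\zeta^2/2}$.
- The terms $r_n(t)$ contribute at most $\sqrt{8NKH\log(eN/K)}$. This follows from (F2), Lemma 1, and Jensen's inequality, since $m\mapsto\sqrt{m\log(eH/m)}$ is increasing and concave on $[0,H]$.

Finally, $1+5\sqrt2<9$. □

Lemma 2 and (A.2) prove (7).

### A.6 Step 5: The Horizon-Independent Bound

Put $\eta_n=\Delta_n/(3\kappa)$, and consider a matched pair with $\delta>0$. Over the whole horizon, at most $N$ such pairs have $H_j(t)=0$, and each costs at most one.

For any other pair, (A.2) and (A.4) show that the largest of $u_i,v_j,r_j$ is at least $\delta/(3\kappa)\ge\max\{\eta_i,\eta_j\}$. Therefore

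$$\delta\le3\kappa\big(u_i\mathbf 1\{u_i\ge\eta_i\}+v_j\mathbf 1\{v_j\ge\eta_j\}+r_j\mathbf 1\{r_j\ge\eta_j\}\big).\tag{A.6}$$

A node belongs to at most one pair per round. Fix a node $n$, write $\eta=\eta_n$, and sum its three truncated terms over time.

*Noise and underestimation.* For $z\ge0$, we have $\sum_{s\ge1}s^{-1/2}\mathbf 1\{z\ge\eta\sqrt s\}\le2z/\eta$. By stochastic domination, the truncated $v$ terms at admissions have expected sum at most $2\mathbb E\zeta^2/\eta=1/\eta$. The event $u_n(t)\ge\eta$ requires $z^-_{n,s}\ge\eta\sqrt s$. So by (A.5), the truncated $u$ terms have expected sum at most $2\mathbb E[\zeta^2e^{\zeta^2/2}]/\eta=16/(9\eta)$.

*Bonuses.* Suppose $m\ge1$ admissions have $r_n(t)\ge\eta$, and let $R\ge m\eta$ be the sum of their bonuses. By (2), their sample counts are at most $2\log d/\eta^2$. Hence

$$R\le\sum_{s\le2\log d/\eta^2}\sqrt{2\log d/s}\le4\log d/\eta.$$

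The $k$-th of these admissions has sample count at least $k$, so Lemma 1 also gives $R^2\le8m\log(eH/m)$. Let $\ell=\log(e+H\eta^2)$ and $x=m\eta^2$.

- If $x\ge e$, then $R^2\le8m\ell\le8R\ell/\eta$.
- If $x<e$, then $\eta^2R^2\le8\big(x\log(e/x)+x\ell\big)\le8(1+e\ell)\le64\ell^2$.

In both cases $R\le8\ell/\eta$.

*Conclusion.* Let $\Lambda_n=\log(e+\min\{d,H\Delta_n^2\})\ge1$. We have shown $R\le8\Lambda_n/\eta_n$, so (A.6) gives

$$\mathrm{Reg}^+_H(V)\le N+9\kappa^2\sum_n\frac{25/9+8\Lambda_n}{\Delta_n}\le100\kappa^2\sum_n\frac{\Lambda_n}{\Delta_n}.\qquad■$$

### A.7 Proof of Proposition 2

We use the envelope identity (see Milgrom & Segal, 2002). Condition on the history before $V_t$ is drawn. With maxima over admissible sets, define

$$F_\mu(v)=\max_S\{b(S)+v\mu(S)\},\qquad F_w(v)=\max_S\{b(S)+vw(S)\}.$$

These piecewise linear functions agree at zero. Except at finitely many $v$, their slopes are $\mu(S_v^\star)$ and $w(S_v)$, where $S^\star_v$ and $S_v$ are the two selections at weight $v$. Thus

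$$\frac1{2V}\int_0^{2V}\big(\mu(S_v^\star)-w(S_v)\big)\,dv=\frac{F_\mu(2V)-F_w(2V)}{2V}\le\sum_{n\in\mathcal A_t}u_n(t).$$

Since $w(S_v)-\mu(S_v)\le\sum_{n\in S_v}o_n(t)$, the expected gap in round $t$ is at most $\mathbb E\mathcal E_t$. Lemma 2 completes the proof. ■

## B PROOFS OF THE BACKLOG BOUND (8) AND PROPOSITION 1

**Proof of (8).** All indices $w_n$ lie in $[1/(L+1),1]$. For a matched pair, (A.1) therefore gives $b_i-b_j\le\rho V$. Node $j$ occupies a free slot and so is not critical, which gives $c(Q_i-Q_j)\le\rho V+\alpha_W$. Squaring (1) and summing over nodes, we obtain

$$\mathcal L(t+1)-\mathcal L(t)\le cB_0+K(\rho V+\alpha_W)+c\sum_nQ_n(t)\big(A_n(t)-S^\star_{n,V}(t)\big).$$

Sum this over the window that starts at $t_k=(k-1)W+1$. Replacing each $Q_n(t)$ by $Q_n(t_k)$ changes the sum by at most $cB_W$. Assumption 2 then yields

$$\mathbb E[\mathcal L(t_{k+1})-\mathcal L(t_k)]\le W(B+\rho VK)-cW\epsilon\sum_n\mathbb EQ_n(t_k).$$

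Telescope over $k\le H/W$, using $\mathcal L\ge0$. Within window $k$ we have $Q_n(t)\le Q_n(t_k)+WA_{\max}$, and (8) follows. ■

**Proof of Proposition 1.** A critical head has age at least $\tau_0$. So each node is forced at most $1+W/\tau_0$ times in a window, and $\sum_{s=t}^{t+W-1}|\mathcal M_s|\le\phi KW$.

Write $q=Q(t)$ and $C=B_{\rm win}/(WK)$. Fix a round $s$ in the window, and let $P$ index the $k=K-|\mathcal M_s|$ largest coordinates of $q$. Then $q(P)\ge(k/K)\,q\cdot x$.

Consider the nodes of $P\setminus S_V^\star(s)$. Those that are empty at round $s$ have $q_i\le W\le C$. If any of them is ready, the reference fills exactly $k$ free slots. The ready ones can then be matched to distinct nodes $j\notin P$ in free slots. For each such pair, the ranking gives $Q_j(s)\ge Q_i(s)-(\alpha_W+V)/c$, and hence $q_j\ge q_i-C$. Consequently

$$q(S_V^\star(s))\ge(1-|\mathcal M_s|/K)\,q\cdot x-KC.$$

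The sum over the window is at least $W(1-\phi)\,q\cdot x-B_{\rm win}$ on every path. Subtracting this from the $q$-weighted arrival bound gives Assumption 2. ■

## C PROOFS OF PROPOSITION 3 AND THEOREM 2

Both constructions use $L=1$ and independent rewards in $\{1/2,1\}$. Their queues are bounded, so Assumption 2 holds once $B_{\rm win}$ is large enough.

### C.1 Proof of Proposition 3

Take $N=2$, $K=1$, $\mu_1=1$, and $\mu_2=1-c/V$. Initially, and whenever the system empties, node 1 uploads one block and node 2 uploads two, all at the same instant. Each batch takes three rounds, and SDPS always has $w_1=1$.

In the first round of a batch, the true scores tie and the reference takes node 1. SDPS takes node 2 whenever $w_2(t)>\mu_2$, losing $c/V$. In the other two rounds the choices agree: either only one node is ready, or the queues are equal and node 1 has waited longer.

Hoeffding's inequality and a union bound over sample counts give $\Pr[w_2(t)\le\mu_2]\le t(t+1)^{-\beta}$. These probabilities sum to less than one, and at least $H/3$ batches begin by round $H$. ■

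### C.2 Proof of Theorem 2

**Step 1: parameters.** Let $\Lambda=\log(e+\min\{\tau,H\Delta^2\})$, and set

$$M=\Big\lfloor\min\Big\{\frac{KH}{4N},\frac\Lambda{400\Delta^2}\Big\}\Big\rfloor\ge1,\qquad h=\min\{H,\lceil\tau M/2\rceil\},\qquad\ell=\log\frac h{2M}.$$

We claim that

$$NM\le Kh/4,\qquad h/(\tau+1)\le M/2,\qquad\ell\ge\max\{1,\Lambda/2\}.\tag{C.1}$$

The first two inequalities follow from the definitions and $\tau\ge10N/K$. The first gives $e^\ell\ge4$, so it remains to show $e^{2\ell}\ge e^\Lambda$.

If $h<H$, then $e^{2\ell}\ge\tau^2/16\ge e+\tau$, because $\tau\ge20$. If $h=H$, put $y=H\Delta^2$. For $y\le13$, we have $e^{2\ell}\ge16\ge e+y$. For $y>13$, we have $e^\ell\ge200y/\log(e+y)\ge\sqrt{e+y}$.

**Step 2: the instance.** There are $K$ *anchor* nodes with mean $3/4$. Each of the other $N-K$ *test* nodes is independently *high* or *low* with equal probability, with mean $3/4+\Delta$ or $3/4-\Delta$. Thus all $\Delta_n=\Delta$.

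Every node starts with one block and uploads another as soon as the previous one completes. A test node stops after $M$ blocks and is then *exhausted*. Anchors never stop.

All ready nodes have $Q_n=1$. By the condition on $V$, the reference ranks noncritical heads by their means. Forced admissions occur at ages of at least $\tau+1$, so each node has at most $h/(\tau+1)$ of them in the first $h$ rounds.

**Step 3: a pathwise bound.** In round $t$ there are $k_t=K-|\mathcal M_t|$ free slots. Suppose the scheduler gives $x_t$ of them to high nodes and $y_t$ to low nodes, and leaves $Y_t$ ready high nodes unserved. At least $k_t$ anchors are unforced, so the reference gives no free slot to a low node. The gap in this round is therefore

$$\Delta\big(y_t+\min\{k_t-x_t,Y_t\}\big)\ge0.$$

In particular, rounds after $h$ may be discarded.

After round $h$, let $X$ count the exhausted low nodes and $Y$ the unexhausted high nodes. By (C.1), $\sum_{t\le h}y_t\ge MX/2$.

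Fix $Y'=\min\{Y,K\}$ unexhausted high nodes, and let $j_t$ of them be admitted in round $t$. Then $Y_t\ge Y'-j_t$ and $\sum_{t\le h}j_t\le Y'M$. Since $0\le k_t-x_t\le K$,

$$\min\{k_t-x_t,Y_t\}\ge\frac{Y'}K(k_t-x_t)-j_t.$$

We also have $\sum_{t\le h}(k_t-x_t)\ge Kh-Nh/\tau-(N-K)M$. So the right side above sums to at least $Y'\big(h-\frac{Nh}{K\tau}-\frac{NM}K\big)\ge Y'h/2$. The cumulative gap is thus at least

$$\tfrac\Delta2\big(MX+h\min\{Y,K\}\big).\tag{C.2}$$

**Step 4: many nodes remain ambiguous.** Draw all $M$ rewards of each test node in advance. Let $\mathcal D$ consist of these rewards, the anchor rewards, and the scheduler's randomness. Then $\mathcal D$ determines the trajectory.

Given $\mathcal D$, the types are independent, and node $n$ is high with probability $\pi_n=1/(1+e^{-\Xi_n})$. Here $\Xi_n=\Sigma_n\log\frac{1+4\Delta}{1-4\Delta}$, and $\Sigma_n$ is the number of its rewards equal to $1$ minus the number equal to $1/2$. Call $n$ *ambiguous* if $M/h\le\pi_n\le1/2$.

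We have $\log\frac{1+4\Delta}{1-4\Delta}\le9\Delta$ and $\mathbb E\Sigma_n^2\le M+16M^2\Delta^2$. By (C.1), $M\Delta^2\le\ell/200$ and $\ell\ge1$, so

$$\mathbb E\Xi_n^2\le81\big(\ell/200+16\ell^2/200^2\big)\le\ell^2/2.$$

The law of $\Xi_n$ is symmetric, so Chebyshev's inequality gives $\Pr[-\ell\le\Xi_n\le0]\ge1/4$. On this event $n$ is ambiguous. The expected number of ambiguous nodes is therefore at least $(N-K)/4\ge N/8$.

**Step 5: each ambiguous node is costly.** Given $\mathcal D$, suppose that $g_1$ ambiguous nodes are exhausted and $g_2$ are not. Then $\mathbb E[X\mid\mathcal D]\ge g_1/2$, and $Y$ stochastically dominates a binomial variable with parameters $(g_2,M/h)$. Using $\min\{Y,K\}\ge K(1-(1-1/K)^Y)$ and $g_2M\le Kh$, we get

$$\mathbb E[\min\{Y,K\}\mid\mathcal D]\ge K\big(1-e^{-g_2M/(Kh)}\big)\ge\frac{g_2M}{2h}.$$

So (C.2) has expectation at least $\Delta M\,\mathbb E[g_1+g_2]/4\ge\Delta MN/32$. Some assignment of types attains this average. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, (9) follows with $c_0=1/25600$.

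For the stated choice of $\Delta$, we have $\Lambda\ge\log(e+N/(400K))\ge\frac18\log(eN/K)$. Both entries of the minimum in (9) are then at least $\frac1{20}\sqrt{NKH\log(eN/K)}$. ■

## D PROOF OF THEOREM 3

Each node owns one of any $d$ consecutive rounds, so Calendar-TAPS is feasible. The regret proof is a drift-plus-penalty argument (Neely, 2010). Its additional step shows that the calendar costs essentially no more than deadlines cost every feasible scheduler.

**Step 1: a drift inequality for any scheduler.** Define $q_n$ by (11) along the trajectory of any causal scheduler, and drop the index $n$.

We claim that $0\le Q-q\le J-\Gamma$, and that (11) is unchanged when $A$ is replaced by $G$. Suppose the inequalities hold at round $t$. We can have $A\ne G$ only if $Q=J$ and $S=0$. Then $q=\Gamma$, and both recursions return $\Gamma$. Since $0\le(Q-S)-[q-S]^+\le J-\Gamma$, comparing with (10) gives the inequalities at round $t+1$.

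Fix $m\in[0,1]$, and put

$$z(t)=\Gamma-q(t),\qquad\psi(t)=\min\{m,z(t)/\Gamma\},\qquad\Phi(z)=\int_0^{[z]^+}\min\{m,y/\Gamma\}\,dy.$$

The function $\Phi$ is nonnegative and nondecreasing, and its derivative is $1/\Gamma$-Lipschitz. Since $z(t+1)\le[z(t)+S(t)-G(t)]^+$,

$$\Phi(z(t+1))\le\Phi(z(t))+\psi(t)\big(S(t)-G(t)\big)+\frac1{2\Gamma}.$$

Sum over $t$, take expectations, and use $\Phi(\Gamma)\le\Gamma/2$. This gives

$$\mathbb E\sum_{t\le H}\psi(t)S(t)\ge\lambda\,\mathbb E\sum_{t\le H}\psi(t)-\omega,\qquad\omega:=\frac\Gamma2+\frac H{2\Gamma}.\tag{D.1}$$

**Step 2: service rates of a feasible comparator.** Let $x_n=H^{-1}\mathbb E\sum_tS_n(t)$ under a feasible comparator. Its expected yield is $H\,\mu\cdot x$. Because queues start empty, $x_n\le\lambda_n\le1$. Also $\sum_nx_n\le K$.

Charge each round with $q_n(t)>0$ to the first admission of $n$ at or after that round. The value of $q_n$ does not decrease before that admission. Each admission is charged at most $d$ times, and at most $d$ rounds remain uncharged at the horizon. Hence

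$$\sum_t\frac{q_n(t)}\Gamma S_n(t)\ge\frac1d\sum_t\frac{q_n(t)}\Gamma-1.$$

Take expectations and add (D.1) with $m=1$, for which $\psi=1-q_n/\Gamma$. Since $\lambda_n\ge1/d$, we obtain

$$x_n\ge1/d-(\omega+1)/H.\tag{D.2}$$

**Step 3: per-round comparison.** Now follow the trajectory of Calendar-TAPS. Split $\mu_n=\psi_n(t)+p_n(t)$, where

$$\psi_n=\min\{\mu_n,1-q_n/\Gamma\},\qquad p_n=[\mu_n+q_n/\Gamma-1]^+.$$

Nodes that are not ready have $p_n=0$. Let $P(t)$ be the sum of the $K$ largest values $p_n(t)$, let $\nu(t)$ be the $K$-th largest, and put $g_n(t)=[\nu(t)-p_n(t)]^+\le1$. Let $g^\circ(t)$ be the owner's value of $g_n(t)$, or zero if the round has no owner.

Among all $K$-sets that contain the owner, the largest $p$-value is $P(t)-g^\circ(t)$. Take such a set, remove its unready nodes, and refill with ready ones. This gives an action available to Calendar-TAPS without lowering the value.

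Among its available actions, Calendar-TAPS maximizes $\sum_{n\in S}[w_n+q_n/\Gamma-1]^+$, because each summand is nondecreasing in the score. The positive part is nondecreasing and 1-Lipschitz, so

$$p(S(t))\ge P(t)-g^\circ(t)-\mathcal E_t.\tag{D.3}$$

For the comparator's rates, writing $p_n=\nu+[p_n-\nu]^+-g_n$ and using (D.2) gives

$$p(t)\cdot x\le P(t)-\sum_ng_n(t)x_n\le P(t)-\frac1d\sum_ng_n(t)+\frac{N(\omega+1)}H.\tag{D.4}$$

**Step 4: the cost of the calendar.** Each $p_n$ changes by at most $1/\Gamma$ per round, and so does $\nu$. Hence $g_n$ changes by at most $2/\Gamma$. For a round $t\le H-d+1$ owned by $n$,

$$g_n(t)\le\frac1d\sum_{s=t}^{t+d-1}g_n(s)+\frac d\Gamma.$$

For each node these windows are disjoint and number at most $H/d$. At most one further round is owned by that node. Therefore

$$\sum_tg^\circ(t)\le\frac1d\sum_t\sum_ng_n(t)+N\Big(\frac H\Gamma+1\Big).\tag{D.5}$$

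**Step 5: assembling the bound.** Combining (D.3)–(D.5) gives

$$\mathbb E\sum_tp(S(t))\ge\mathbb E\sum_tp(t)\cdot x-N\Big(\omega+\frac H\Gamma+2\Big)-\mathbb E\sum_t\mathcal E_t.$$

Applying (D.1) with $m=\mu_n$, and using $\lambda_n\ge x_n$, gives

$$\mathbb E\sum_t\psi(S(t))\ge\mathbb E\sum_t\psi(t)\cdot x-N\omega.$$

Add the two inequalities, use $p+\psi=\mu$, and apply Lemma 2. Since $2\omega=\Gamma+H/\Gamma$, taking the supremum over feasible comparators yields (12). ■
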